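# The Multilayer Random Dot Product Graph with Dependent Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurate the unfolded adjacency spectral embedding of Jones and Rubin-Delanchy remains when each layer is a random dot product graph but the joint law of the layers is arbitrary. Let $\Delta$ be the order of the expected degrees and $\kappa$ the condition number of the expected unfolding. For the $m$th largest relative error among the $n$ nodes, we prove worst-case upper and lower bounds of order $\Delta^{-1/2}\kappa^{\log(n/m)/\log\Delta}$, matching up to logarithmic factors. It follows that spectral clustering can misclassify a proportion $\exp\{-(1+o(1))\log^2\Delta/(2\log\kappa)\}$ of the nodes, and no more. The threshold for uniform consistency is $\Delta=\exp\sqrt{2\log\kappa\log n}$, up to logarithmic factors. We also find the order of the largest number of nodes at which the linear approximation behind the central limit theorem can fail. Truncating the spectrum of each layer before unfolding restores uniform consistency of the left embedding at polylogarithmic degree.

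## 1 Introduction

Networks observed on a common set of nodes are rarely independent. Who communicates in one minute, or through one service, affects who communicates in the next. A method for analysing several graphs together should ideally be trustworthy whenever each graph, taken alone, is well modelled.

The unfolded adjacency spectral embedding (UASE) of Jones and Rubin-Delanchy [10] places the adjacency matrices side by side and takes one truncated singular value decomposition. For the multilayer random dot product graph (MRDPG), they prove a uniform error bound and a central limit theorem when the edge density $\rho$ exceeds $n^{-1/2}$ by a logarithmic factor. Their proofs use independence between layers. Uniform guarantees for sparser independent layers appear in [9] and, for a bias-corrected embedding, in [14]. For a single graph, degree $\omega(\log n)$ suffices for uniform consistency [12], and the misclassification rate of spectral clustering is exponentially small in the degree [1, 15].

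Existing treatments of dependence give it a particular form. In [13], edges in different layers are correlated when they join the same pair of nodes. In [5], the connection probabilities form a stochastic process and the edges are conditionally independent. In [2], the noise matrix has independent rows. Semirandom models [4] allow an adversary, but one who changes the distribution of the graph.

We fix the distribution of every layer and take the worst case over all couplings. The spectral norm of the noise is insensitive to the coupling, and so is the uniform error of each separately embedded layer. One might therefore expect the uniform guarantees for the UASE to survive. They do so at every polynomial degree, but fail well above polylogarithmic degree.

The reason is that the error at a node collects noise from the ends of the walks leaving it. There are about $\sigma_1^t$ walks of length $t$, and the last coordinate of the embedding gives each the weight $\sigma_d^{-t}$, where $\sigma_1$ and $\sigma_d$ are the extreme non-zero singular values. With independent edges the contributions cancel. With dependent layers, the final step can lead, in one layer, to nodes whose degrees in another layer are slightly high. Neither layer alone reveals this, yet the bias is multiplied by $(\sigma_1/\sigma_d)^t$, and $t$ can grow until the walks cover the graph.

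Our proofs start from the Neumann series for eigenvectors, as in [6, 7], and use a walk-counting estimate of the kind found in [8]. The new ingredients are the coupling and the identification of the exact amplification rate.

Section 2 gives the model and main results. Section 3 treats community detection, Section 4 compares the UASE with layerwise embedding, and Section 5 concludes. All proofs are in the Appendix.

## 2 The multilayer random dot product graph with dependent layers

**Definition 1** (Coupled MRDPG). Let $P=[P^{(1)}|\cdots|P^{(k)}]=X\Lambda Y^\top$ have rank $d$, where $X\in\mathbb R^{n\times d}$ and $P^{(r)}\in[0,1]^{n\times n_r}$. The latent positions $X,Y$ are deterministic. Each layer $A^{(r)}$ is an undirected, directed or bipartite graph with independent edges of probabilities $P^{(r)}_{ij}$, and has no loops in the first two cases. A *coupling* is any joint law of the layers with these marginals. We write $A=[A^{(1)}|\cdots|A^{(k)}]$.

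An *index* is a row or a column of $A$. Row $j$, and column $j$ of every undirected or directed layer, belong to *node* $j$. Each column of a bipartite layer is a node of its own. We use the symmetric matrices
$$\mathcal A=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix},\qquad \mathcal P=\begin{pmatrix}0&P\\P^\top&0\end{pmatrix},\qquad \mathcal E=\mathcal A-\mathcal P .$$

**Definition 2** (The UASE and its errors). Let $U_A\Sigma_AV_A^\top$ be the rank-$d$ truncated singular value decomposition of $A$. The left and right UASEs are $X_A=U_A\Sigma_A^{1/2}$ and $Y_A=V_A\Sigma_A^{1/2}$. Put
$$\widehat Z=\begin{pmatrix}X_A\\Y_A\end{pmatrix},\qquad Z=\mathcal P\widehat Z\Sigma_A^{-1}=\begin{pmatrix}XL\\YR\end{pmatrix},$$
where $L=\Lambda Y^\top Y_A\Sigma_A^{-1}$ and $R=\Lambda^\top X^\top X_A\Sigma_A^{-1}$. For an index $i$, and with $\rho$ as in (A2) below, define
$$\mathrm{err}_i=\rho^{-1/2}\|(\widehat Z-Z)_i\|,\qquad \mathrm{rem}_i=\rho^{-1/2}\|(\widehat Z-Z-\mathcal EZ\Sigma_A^{-1})_i\| .$$

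Thus $Z$ holds the linearly transformed latent positions. Its rows have length of order $\rho^{1/2}$, so $\mathrm{err}_i$ is a relative error. The quantity $\mathrm{rem}_i$ is what remains after removing the linear noise term from which the central limit theorem of [10] is derived.

### 2.1 Asymptotics and sparsity

Fix $k,d\ge2$. Write $\sigma_q$ for the singular values of $P$, and set
$$\Delta=n\rho,\qquad \kappa=\sigma_1/\sigma_d .$$
For a constant $c_0>0$, we assume throughout that:

- **(A1)** $c_0n\le n_r\le n/c_0$ for each $r$;
- **(A2)** $c_0\rho\le P_{ij}\le\rho$ for all $i,j$;
- **(A3)** $\sigma_d\ge c_0\Delta$ and $\Delta\ge\log^{20}n$.

The letters $c,C$ denote positive constants, independent of $n$ and of the coupling, which may change between occurrences. "With high probability" means with probability $1-o(1)$. The assumptions imply $1+c\le\kappa\le C$ (Proposition 7).

### 2.2 Theoretical results

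In the first two theorems, $M$ is any fixed constant and $m\in\{1,\dots,n\}$ satisfies
$$\ell:=\frac{\log(n/m)}{\log\Delta}\le M\log\Delta .$$
This range covers errors as large as any fixed power of $\Delta$.

**Theorem 1** (Upper bound for every coupling). *Under every coupling, with high probability, fewer than $m$ indices satisfy*
$$\mathrm{err}_i>C\,\frac{\kappa^{\ell}\sqrt{\log n}}{\sqrt\Delta}.$$

Taking $m=1$ and $\Delta\ge n^\alpha$, for any fixed $\alpha>0$, gives $\|\widehat Z-Z\|_{2\to\infty}=O(\sqrt{\log n/n})$. This is the single-graph rate [12], with no independence between layers. At smaller degrees the factor $\kappa^\ell$ diverges, and it is needed for every $P$.

**Theorem 2** (Matching lower bound). *Suppose that $\kappa^\ell\ge\log^8n$, and let $I$ be any set of $m$ rows or any set of $m$ columns. There is a coupling under which, with high probability, all but $o(m)$ of the indices $i\in I$ satisfy*
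$$\mathrm{err}_i\ge c\,\frac{\kappa^\ell}{\sqrt\Delta\,\log^6n}.$$

The dependence used is weak on the scale of single edges: any two edge indicators have correlation $o(\rho)$.

**Corollary 3** (Threshold for uniform consistency). *Let $\Delta_*=\exp\sqrt{2\log\kappa\,\log n}$.*

1. *If $\Delta=\omega(\Delta_*\log n)$, then under every coupling $\max_i\mathrm{err}_i=o(1)$ with high probability.*
2. *If $\Delta\le\Delta_*/\log^7n$, then under some coupling, with high probability,*
$$\inf_{L'\in\mathbb R^{d\times d}}\rho^{-1/2}\|X_A-XL'\|_{2\to\infty}\ge c\log n .$$

The Gaussian fluctuations have relative size $\Delta^{-1/2}$. The next result counts the indices at which the remainder can be equally large.

**Theorem 4** (Exceptions to the linear approximation). *Let $\tau=2$ when counting rows and $\tau=1$ when counting columns.*

1. *Under every coupling, with high probability, for all $\eta\ge\log^3n/\sqrt\Delta$, at most $Cn/(\eta^2\Delta^\tau)$ rows (respectively columns) have $\mathrm{rem}_i>\eta/\sqrt\Delta$.*
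2. *There is a constant $c'>0$ with the following property. Suppose $m=\lfloor c'n/\Delta^\tau\rfloor\ge1$, and let $I$ be any $m$ rows (respectively any $m$ columns of one layer). Under some coupling, with high probability, $\mathrm{rem}_i\ge c/\sqrt\Delta$ for all but $o(m)$ of the $i\in I$.*

In particular, the linear approximation of the left UASE holds at every node under every coupling if $\rho\sqrt n\to\infty$, and can fail if $\rho\sqrt n\to0$. The sparsity scale $n^{-1/2}$ assumed in [10] is therefore the exact scale for this property when the layers may be dependent.

## 3 The generalised multilayer stochastic block model

Suppose that the rows fall into $K$ communities, the columns of each layer also fall into communities, and the block probabilities are $\rho B^{(r)}$. The matrices $B^{(r)}$ are fixed, with entries in $(0,1]$, and their unfolding has rank $d$ and distinct rows. All community proportions have positive limits. We cluster the rows of $X_A$ by minimising the $K$-means objective.

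**Corollary 5** (Worst-case misclassification rate). *Suppose that $\sigma_{d-1}\ge(1+c)\sigma_d$, that $\log\Delta/\log\log n\to\infty$, and that $\Delta\le\Delta_*/\log^7n$. With high probability, the proportion of misclassified nodes is at most*
$$\exp\Bigl\{-(1+o(1))\frac{\log^2\Delta}{2\log\kappa}\Bigr\}$$
*under every coupling, and at least a quantity of the same form under some coupling. If instead $\Delta=\omega(\Delta_*\log n)$, then under every coupling no node is misclassified, with high probability.*

This rate is smaller than every fixed power of $1/\Delta$, whereas the Davis–Kahan argument gives only $O(1/\Delta)$. It is nevertheless far above the single-graph rate $e^{-c\Delta}$.

For example, take two identically distributed undirected layers with two equal communities and probabilities $\rho a$ within and $\rho b$ between them. Then $\kappa=(a+b)/|a-b|$. At degree $\Delta=\exp(\log^{1/3}n)$, either layer alone gives exact recovery, while the UASE of the pair can misclassify $n^{1-o(1)}$ nodes.

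## 4 Comparison with existing methods

The loss in Theorem 2 requires dependence between different pairs of nodes, and it is avoided by embedding the layers separately first. Let $\widetilde A$ be the unfolding obtained after deleting from each $A^{(r)}$ its singular values below $\sigma_d(A)/(2\sqrt k)$.

**Proposition 6.** *The following hold with high probability.*

1. *If the collections of edges on different unordered pairs of nodes are independent, then $\max_i\mathrm{err}_i\le C\log n/\sqrt\Delta$.*
2. *Under every coupling, there is $\widetilde L\in\mathrm{GL}(d)$ such that $\rho^{-1/2}\|X_{\widetilde A}-X\widetilde L\|_{2\to\infty}\le C\log n/\sqrt\Delta$.*

The estimator in part 2 is a variant of the multiple adjacency spectral embedding of [3] which needs no knowledge of the ranks of the layers. The experiments in [10] favour the UASE over that method for independent layers. Under arbitrary dependence, Corollary 3 and Proposition 6 give a range of degrees in which only the two-stage method is guaranteed to be uniformly consistent.

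## 5 Conclusion

Without independence between layers, the accuracy of the UASE is governed by the amplification factor $\kappa^{\log(n/m)/\log\Delta}$. It is harmless at polynomial degree and destroys uniform consistency below $\Delta_*$. These are asymptotic worst-case statements, for a fixed number of layers of comparable density. We have not determined the exact logarithmic factors in Theorems 1 and 2.

## Appendix

For a matrix, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_\infty$ is the largest absolute row sum. There are $N\le Cn$ indices. The singular triples of $P$ and $A$ are $(\sigma_q,u_q,v_q)$ and $(\hat\sigma_q,\hat u_q,\hat v_q)$. We write $\mathcal E^{(r)}$ for the part of $\mathcal E$ coming from layer $r$.

**Proposition 7.**

1. *There is a vector $p$ with $\mathcal Pp=\sigma_1p$ and all entries in $[c,C]$.*
2. *We have $1+c\le\sigma_1/\sigma_2\le\kappa\le C$.*
3. *Every $f\in\operatorname{range}\mathcal P$ satisfies $\|f\|_\infty\le C\|f\|_2/\sqrt n$.*

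*Proof.* By Perron–Frobenius we may take $u_1,v_1>0$. By (A2), the entries of $u_1=Pv_1/\sigma_1$ agree up to a factor $c_0$, as do those of $v_1$. So $p=\sqrt n(u_1;v_1)$ gives part 1.

For small $c$, the matrix $P-c\Delta u_1v_1^\top$ is non-negative and has positive singular vectors $u_1,v_1$. Its norm is therefore $\sigma_1-c\Delta$, whence $\sigma_2\le\sigma_1-c\Delta$. Since $\sigma_1\le C\Delta$, part 2 follows.

For part 3, write $f=\mathcal Pg$ with $\|g\|_2\le\|f\|_2/\sigma_d$, and use $\|f\|_\infty\le\rho\sqrt N\|g\|_2$. ∎

Let $\mathcal B=\{f\in\operatorname{range}\mathcal P:\|f\|_2\le2\sqrt n\}$. Its elements are bounded combinations of $2d$ fixed orthogonal vectors of length $\sqrt n$, which we call the *basis vectors*. These have bounded entries. An absolute bound on an expression linear in $f$, once proved for the basis vectors, thus holds simultaneously on $\mathcal B$ up to a constant.

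**Proposition 8.** *Under every coupling, with high probability, for all $f\in\mathcal B$ and $0\le t\le\log n$,*
$$\|\mathcal E\|\le C\sqrt\Delta,\qquad \sum_r\|\mathcal E^{(r)}f\|_\infty\le C\sqrt{\Delta\log n},\qquad \|\mathcal A^t\|_\infty+\|\mathcal E^t\|_\infty\le C\sigma_1^t .$$

*Proof.* We use [11, Theorem 5.2]: if a graph on $N$ vertices has independent edges with probabilities at most $D/N$, where $D\ge c\log N$, then its adjacency matrix is within $C\sqrt D$ of its mean in spectral norm with probability at least $1-N^{-1}$. Apply this to each layer, regarding a directed layer as bipartite. The missing diagonals contribute $O(\rho)$. This gives the first bound. The second is Bernstein's inequality, applied to each row within each layer.

The same inequality gives $\mathcal Ap\le\sigma_1(1+C\sqrt{\log n/\Delta})\,p$ entrywise. Iterating yields $\|\mathcal A^t\|_\infty\le C\sigma_1^t$. Finally,
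$$\mathcal E^t=\mathcal A^t-\sum_{s=0}^{t-1}\mathcal A^{t-1-s}\mathcal P\mathcal E^s,\qquad \|\mathcal P\mathcal E^s\|_\infty\le N\rho\|\mathcal E\|^s .$$
Hence $\|\mathcal E^t\|_\infty\le C\sigma_1^t\sum_{s\ge0}(C/\sqrt\Delta)^s\le C\sigma_1^t$. ∎

Other bounds on weighted degrees below are also obtained layer by layer, and so hold under every coupling.

**Proposition 9.** *Let $\mathcal E_1,\dots,\mathcal E_t$ be obtained from $\mathcal E$ by setting deterministic sets of entries to zero. Suppose that the collections of retained entries on different unordered pairs of nodes are independent. If $f$ is deterministic and $\|f\|_\infty\le1$, then with probability $1-O(n^{-10})$,*
$$\|\mathcal E_1\cdots\mathcal E_tf\|_\infty\le(Ct\sqrt\Delta\log n)^t .$$

*Proof.* Let $h=\lceil\log n\rceil$. Expand the $2h$th moment of one entry as a sum over $2h$ walks of length $t$, with $s=2ht$ steps in total. Call a step *fresh* if it reaches a node not visited earlier in the list of walks.

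Fresh steps use distinct pairs of distinct nodes, and entries on such pairs are centred. A term therefore vanishes unless each of these pairs is used at least twice. A surviving term has $a\le s/2$ fresh steps and absolute value at most $(2\rho)^a$.

There are at most $2^s$ choices for the positions of the fresh steps, $N$ choices for each fresh step, and $(k+1)s$ for each other step. The moment is thus at most $(Cs\sqrt\Delta)^s$. Markov's inequality and a union bound finish the proof. ∎

By (A3), for $\sigma\ge c\Delta$ these bounds sum to
$$\sum_{1\le t\le\log n}\sigma^{-t}(Ct\sqrt\Delta\log n)^t\le C\log n/\sqrt\Delta. \tag{1}$$

For $q\le d$, put
$$\hat z_q=\sqrt n(\hat u_q;\hat v_q),\qquad f_q=\mathcal P\hat z_q/\hat\sigma_q,\qquad x_q=\hat z_q-f_q=\mathcal E\hat z_q/\hat\sigma_q .$$
On the event of Proposition 8, Weyl's inequality gives $|\hat\sigma_q-\sigma_q|\le C\sqrt\Delta$. Hence $\hat\sigma_q^t\asymp\sigma_q^t$ for $t\le\log n$, $\|x_q\|_2\le C\sqrt{n/\Delta}$, and $f_q\in\mathcal B$. The $q$th column of $\widehat Z-Z$ is $(\hat\sigma_q/n)^{1/2}x_q$, so
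$$\mathrm{err}_i\asymp\max_q|x_q(i)|,\qquad \mathrm{rem}_i\asymp\max_q|(x_q-\mathcal Ef_q/\hat\sigma_q)(i)| .$$
Iterating $x_q=\mathcal E(f_q+x_q)/\hat\sigma_q$ gives
$$x_q=\sum_{t=1}^T\hat\sigma_q^{-t}\mathcal E^tf_q+\xi_{q,T},\qquad \|\xi_{q,T}\|_2^2\le n(C/\Delta)^{T+1}. \tag{2}$$

We now construct the coupling. Choose an integer $1\le\tau\le\log n$ and a number $\varepsilon\in[\log^{-4}n,\,c]$ with $\varepsilon\tau\le1$, where $c$ is small, and suppose $\rho\le1/2$. The target set $I$ consists of rows if $\tau$ is even, of columns if $\tau$ is odd, and of columns of layer 1 if $\tau=1$. Choose a set $J$ of $\lfloor\varepsilon n\rfloor$ rows and a set $W$ of $\lfloor\varepsilon n\rfloor$ columns of layer 2, so that $I,J,W$ have pairwise disjoint sets of nodes. Let $\bar J$ consist of all indices belonging to the nodes of $J$.

Let $F$ be the set of layer-1 columns reached from $I$ by a walk of length $\tau-1$ in $\mathcal A$ that avoids $\bar J$. Let $S\subseteq J$ be the set of rows in $J$ with a neighbour in $F$. Write $\mathbb P_0$ for the law with independent layers. For $j\in J$, define
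$$\pi_j=1-\prod_{u\in F}(1-\mathcal P_{ju}),\qquad \phi_j=\mathbf 1_{\{j\in S\}}-\pi_j,$$
$$D_j=\frac1{\sqrt{\varepsilon\Delta}}\sum_{w\in W}\mathcal E_{jw},\qquad \psi_j=\tfrac12\bigl(\tanh D_j-\mathbb E_0\tanh D_j\bigr).$$
Both $\phi_j$ and $\psi_j$ lie in $[-1,1]$. We define $\mathbb Q$ by a product of densities of Farlie–Gumbel–Morgenstern type:
$$\frac{d\mathbb Q}{d\mathbb P_0}=\prod_{j\in J}(1+\phi_j\psi_j). \tag{3}$$

Call the layer-2 edge variables from $J$ to $W$ the *block*. Each occupies two positions in $\mathcal E$, or four if layer 2 is undirected. Let $\mathcal A',\mathcal P',\mathcal E'$ be obtained by setting all these positions to zero, and put $\mathcal E''=\mathcal E-\mathcal E'$.

We have $0\le\mathcal A'\le\mathcal A$, $0\le\mathcal P'\le\mathcal P$ and $\|\mathcal E'\|\le3\|\mathcal E\|$. The proof of Proposition 8 therefore gives the same matrix bounds for $\mathcal A'$ and $\mathcal E'$. Let $\mathcal G$ be the $\sigma$-field generated by the edges outside the block, and put $H=\mathbb E_{\mathbb Q}[\mathcal E''\mid\mathcal G]$.

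**Proposition 10.**

1. *$\mathbb Q$ is a coupling, and agrees with $\mathbb P_0$ on $\mathcal G$.*
2. *At each position of the block variable $(j,w)$, the entry of $H$ is $\phi_ja_{jw}$, where $0\le a_{jw}\le\rho/\sqrt{\varepsilon\Delta}$ and $\sum_wa_{jw}\asymp\sqrt{\varepsilon\Delta}$.*
3. *For $\mathcal G$-measurable vectors $y,h$, we have $\operatorname{Var}_{\mathbb Q}(y^\top\mathcal E''h\mid\mathcal G)\le C\Delta\|y\|_2^2\|h\|_\infty^2$.*

*Proof.* Under $\mathbb P_0$, the $\psi_j$ are independent centred functions of the block, while the $\phi_j$ are $\mathcal G$-measurable. Integrating (3) over the block gives 1. So $\mathbb Q=\mathbb P_0$ on $\mathcal G$, and every layer other than layer 2 has the correct law.

The set $F$ depends only on edges not incident to $J$. Given all edges except the layer-1 edges from $J$ to columns outside $\bar J$, the $\phi_j$ are independent and centred. Integrating (3) over those layer-1 edges also gives 1, so layer 2 has the correct law. This proves part 1.

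Given $\mathcal G$, the rows of the block are independent under $\mathbb Q$, with densities $1+\phi_j\psi_j\le2$. Thus $a_{jw}=\mathbb E_0[\psi_j\mathcal E_{jw}]$. This equals $\mathcal P_{jw}(1-\mathcal P_{jw})$ times the mean increase in $\psi_j$ on adding the edge, which gives the bounds on $a_{jw}$. Also
$$\sum_wa_{jw}=\tfrac12\sqrt{\varepsilon\Delta}\;\mathbb E_0[D_j\tanh D_j].$$
The last expectation is of constant order by the Paley–Zygmund inequality, because $\mathbb E_0D_j^2\asymp1$ and $\mathbb E_0D_j^4\le C$.

Finally, write $y^\top\mathcal E''h=\sum_{j,w}\gamma_{jw}\mathcal E_{jw}$, where $\gamma_{jw}$ is the sum of $y_ah_b$ over the at most four positions $(a,b)$ of that variable. Independence of the rows and the density bound give conditional variance at most $2\rho\sum\gamma_{jw}^2\le8\rho\|y\|_2^2\|h\|_2^2$. ∎

Parts 1 and 2 show that two distinct edge indicators have covariance at most $2\rho^2/\sqrt{\varepsilon\Delta}$ in absolute value, as claimed after Theorem 2.

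Fix $C_1\ge1$ such that $\|\mathcal A\|_\infty\le C_1\Delta$ with high probability, and set $\theta=|I|(C_1\Delta)^\tau/n$. The next result shows that the bias $H$ is carried back to the targets.

**Proposition 11.** *Fix $c_1>0$. With high probability under $\mathbb Q$, for all $i\in I$, all $0\le t\le\log n$, and all $f\in\mathcal B$ with $f\ge c_1$ on $W$,*
$$(\mathcal E'^{\,t}Hf)_i\ge\sigma_1^t\sqrt\Delta\,\Bigl(c\,\varepsilon^{3/2}\mathbf 1_{\{t=\tau\}}-\frac{C(t+1)\theta}{\sqrt\varepsilon}-\frac{C\log n}{\Delta}\Bigr).$$

*Proof.* We have $|S|\le\theta n$ and $\pi_j\le\rho|F|\le\theta$, so $\sum_j|\phi_j|\le2\theta n$. By Proposition 10 we may write $Hf=\mu_1+\mu_2+\mu_3$, as follows.

- $\mu_1$ is supported on the rows $j\in S$, where it equals $\sum_wa_{jw}f_w\asymp\sqrt{\varepsilon\Delta}$.
- $\mu_2$ is the corresponding contribution at the layer-2 columns belonging to the nodes of $S$. It is present only if layer 2 is undirected, and $\|\mu_2\|_\infty\le C\sqrt\Delta$.
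- $\mu_3$ contains the contributions of $-\pi_j$ at the nodes of $J$, and all entries at the nodes of $W$. It satisfies $\|\mu_3\|_\infty\le C\theta\sqrt{\Delta/\varepsilon}$.

The term $\mathcal E'^{\,t}\mu_3$ is within the stated error by Proposition 8.

The vector $\mu_2$ vanishes on $I$, which settles its contribution for $t=0$. The set $S$ is independent of the layer-2 edges of $\mathcal A'$ incident to $J$. With high probability, each row therefore has at most $C(\rho|S|+\log n)$ neighbours in $\mathcal A'$ in the support of $\mu_2$. Hence $\|\mathcal E'\mu_2\|_\infty\le C\sqrt\Delta(\theta\Delta+\log n)$. Multiplying by $\mathcal E'^{\,t-1}$ gives a term within the stated error.

For $\mu_1$, we use the identity $\mathcal A'^{\,t}-\mathcal E'^{\,t}=\sum_{s<t}\mathcal E'^{\,s}\mathcal P'\mathcal A'^{\,t-1-s}$. Since $\mathcal A'$ is symmetric,
$$\|\mathcal P'\mathcal A'^{\,a}\mu_1\|_\infty\le\rho\|\mathcal A'^{\,a}\mu_1\|_1\le C\rho\,\sigma_1^a\,\theta n\sqrt\Delta .$$
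Replacing $\mathcal E'^{\,t}\mu_1$ by $\mathcal A'^{\,t}\mu_1$ thus costs at most $Ct\theta\sigma_1^t\sqrt\Delta$. The latter vector is non-negative. It remains to find $c\varepsilon\sigma_1^\tau$ walks of length $\tau$ in $\mathcal A'$ from $i$ to $S$.

Let $p^\circ$ be $p$ with its entries on $\bar J$ set to zero. Bernstein's inequality gives, with high probability:

- $\mathcal Ap^\circ\ge(1-C\varepsilon)\sigma_1p$ entrywise;
- every row has at least $c\Delta$ layer-1 neighbours outside $\bar J$;
- every layer-1 column has at least $c\varepsilon\Delta$ neighbours in $J$.

For $\tau=1$ the last statement suffices. For $\tau\ge2$, the first statement and $\varepsilon\tau\le1$ give at least $c\sigma_1^{\tau-2}$ walks of length $\tau-2$ from $i$ avoiding $\bar J$. They end at rows. Each extends in at least $c\varepsilon\Delta^2$ ways through a layer-1 column, which lies in $F$, to a row of $S$. None of these walks uses the block. ∎

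### Proof of Theorem 1

Take $T=\lceil\ell\rceil+b$ in (2), where $b$ is a large constant depending on $M$. Then $T\le\log n$. Since $n\Delta^{-\ell}=m$ and $C^\ell\le\Delta^{M\log C}$,
$$\|\xi_{q,T}\|_2^2\le m/\Delta^2. \tag{4}$$
So at most $dm/\Delta<m$ indices have $|\xi_{q,T}(i)|>\Delta^{-1/2}$ for some $q$. At every other index, Proposition 8 gives
$$|x_q(i)|\le C\sqrt{\frac{\log n}\Delta}\,\sum_{t=0}^{T-1}\Bigl(\frac{\sigma_1}{\sigma_q}\Bigr)^t. \tag{5}$$
As $1+c\le\kappa\le C$, the sum is at most $C\kappa^\ell$. ∎

### Proof of Theorem 2

The hypothesis implies $\ell\to\infty$, so $\rho\to0$ and $m=o(n)$. Keep $T$ as above and put $\varepsilon=\log^{-4}n$. Since $\theta=C_1^\tau\Delta^{\tau-\ell}$, we may choose $\tau=\ell-O(1)$, of the required parity, with $\tau<T$ and $\theta\le1/\Delta$.

We first choose $W$. The vector $\sqrt nv_d$ has bounded entries and squared length $n$. So at least $cn$ of its entries have absolute value at least some constant $c_2>0$. Set $c_1=c_2/(6d)$. The basis vectors also have bounded entries. By the pigeonhole principle, these columns contain a set $W_0$ of at least $cn$ columns, all in one layer, on which every $f\in\mathcal B$ varies by at most $c_1$. Label this layer 2, and label any other layer 1. Choose $W\subseteq W_0$ and $J$ subject to the disjointness conditions, and use the coupling (3).

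We claim that, for some $q\le d$ and after possibly changing the sign of $\hat z_q$,
$$|\hat\sigma_q-\sigma_d|\le C\sqrt\Delta\quad\text{and}\quad f_q\ge c_1\text{ on }W. \tag{6}$$
We have $\|(AA^\top-\sigma_d^2)u_d\|_2\le C\Delta^{3/2}$. The component of $u_d$ along singular vectors of $A$ with $|\hat\sigma_q-\sigma_d|>C_2\sqrt\Delta$ therefore has length at most $C/C_2$. The other singular vectors have $q\le d$, by Weyl's inequality. Apply $\sqrt nP^\top/\sigma_d$ to this decomposition. It shows that $\sqrt nv_d$ is uniformly within $C/C_2$ of a combination of the column parts of the corresponding $f_q$, with coefficients at most $1+o(1)$ in absolute value. For large $C_2$, one of these has $|f_q(w)|\ge2c_1$ at a given $w\in W$. Since it varies by at most $c_1$ on $W$, (6) follows.

Write $f=f_q$ and $\sigma=\hat\sigma_q$. The rows of $\mathcal E''$ indexed by $I$ vanish, so on $I$ we have
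$$\mathcal E^tf=\mathcal E'^{\,t-1}Hf+\mathcal E'^{\,t}f+\mathcal E'^{\,t-1}(\mathcal E''-H)f+\sum_{s=1}^{t-2}\mathcal E'^{\,s}\mathcal E''\mathcal E^{t-1-s}f. \tag{7}$$
We multiply by $\sigma^{-t}$, sum over $t\le T$, and estimate the four contributions.

*First term.* By Proposition 11 and (6), it contributes at least
$$\frac{\kappa^\ell}{\sqrt\Delta}\Bigl(c\,\varepsilon^{3/2}-\frac{C\log^3n}{\Delta}\Bigr)\ge\frac{c\,\kappa^\ell}{\sqrt\Delta\log^6n}. \tag{8}$$

*Second term.* The matrix $\mathcal E'$ has its $\mathbb P_0$ law. By Proposition 9 and (1), the contribution is $O(\log n/\sqrt\Delta)$.

*Third term.* Apply Proposition 10(3), with $h$ a basis vector and $y$ the $i$th row of $\mathcal E'^{\,t-1}$. On the $\mathcal G$-measurable event $\|\mathcal E'\|\le C\sqrt\Delta$,
$$\mathbb E_{\mathbb Q}\Bigl[\sum_{t\le T}(\sigma_d/2)^{-t}\bigl|(\mathcal E'^{\,t-1}(\mathcal E''-H)h)_i\bigr|\Bigm|\mathcal G\Bigr]\le C/\sqrt\Delta .$$
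Sum over the basis vectors and over $i\in I$, and apply Markov's inequality. With high probability, the contribution is $O(\log n/\sqrt\Delta)$ for all but $o(m)$ targets.

*Fourth term.* The matrix $\mathcal E''$ is supported on $\Gamma\times\Gamma$ for a deterministic set $\Gamma$ of $O(\varepsilon n)$ indices. With high probability, $\sum_{b\in\Gamma}|\mathcal E_{ab}|\le C\varepsilon\Delta$ for every $a$. Hence $\|\mathcal E'\mathcal E''\|_\infty\le C\varepsilon^2\Delta^2$. Write each summand as
$$\mathcal E'^{\,s-1}(\mathcal E'\mathcal E'')\,\mathcal E^{t-2-s}(\mathcal Ef).$$
Proposition 8 bounds the total contribution by
$$CT\varepsilon^2\kappa^\ell\sqrt{\frac{\log n}\Delta}\le\frac{C\kappa^\ell}{\sqrt\Delta\,\log^{13/2}n}.$$

Since $\kappa^\ell\ge\log^8n$, the last three contributions are of smaller order than (8). By (4), so is $\xi_{q,T}(i)$ for all but $o(m)$ targets. Therefore
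$$x_q(i)\ge\frac{c\,\kappa^\ell}{\sqrt\Delta\log^6n} \tag{9}$$
for all but $o(m)$ of the $i\in I$. ∎

### Proof of Corollary 3

Write $\lambda=\log\Delta$ and $\lambda_*=\log\Delta_*$. Then
$$\Delta^{-1/2}\kappa^{\log n/\log\Delta}=\exp\Bigl(\frac{\lambda_*^2-\lambda^2}{2\lambda}\Bigr). \tag{10}$$
If $\Delta\ge\Delta_*$, this is at most $(\Delta_*/\Delta)^{1/2}$, and $\log n/\lambda\le\lambda/(2\log\kappa)$. Theorem 1 with $m=1$ gives part 1.

If $\Delta\le\Delta_*/\log^7n$, then (10) is at least $\Delta_*/\Delta\ge\log^7n$. Define $\ell_0$ by $\kappa^{\ell_0}=\sqrt\Delta\log^7n$. It follows that $m_0=\lfloor n\Delta^{-\ell_0}\rfloor\ge1$. Theorem 2, applied to $m_0$ rows, gives a row with $\mathrm{err}_i\ge c\log n$.

No other transformation does better. For any $L'$, the columns of $X(L-L')$ lie in the range of $P$. By Proposition 7(3) and the bound on $\|x_q\|_2$,
$$\|X(L-L')\|_{2\to\infty}\le\frac C{\sqrt n}\|X(L-L')\|_F\le C\|X_A-XL'\|_{2\to\infty}+C\sqrt{\rho/\Delta}.$$
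The triangle inequality now gives part 2. ∎

### Proof of Theorem 4

For columns, part 1 follows from (2) with $T=1$. At a row $i$ we have $(\mathcal E^2f)_i=\sum_r((\mathcal E^{(r)})^2f)_i$, because a walk of length two from a row stays in one layer. Proposition 9 therefore gives, under every coupling,
$$|\hat\sigma_q^{-2}(\mathcal E^2f_q)_i|\le C\log^2n/\Delta. \tag{11}$$
Part 1 for rows follows from (2) with $T=2$.

For part 2 we use $q=1$. Take $\hat z_1\ge0$, by Perron–Frobenius. By (A2), the column entries of $f=f_1$ agree up to a factor $c_0$. Their squared sum is $(1+o(1))n$, so all are bounded below by a positive constant. Thus $W$ may lie in any layer. If $\tau=1$, label the layer containing $I$ as layer 1.

Take $\varepsilon$ to be a small constant. Then take $c'$, and hence $\theta$, small enough that Proposition 11 gives
$$(\mathcal E'^{\,\tau}Hf)_i\ge c\Delta^{\tau+1/2}\qquad(i\in I).$$
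Consider (7) with $t=\tau+1$. As in the proof of Theorem 2, its second and third terms are $O(\Delta^{(\tau+1)/2}\log^3n)=o(\Delta^{\tau+1/2})$ for all but $o(m)$ targets. The fourth term is absent if $\tau=1$. If $\tau=2$, it equals
$$(\mathcal E'\mathcal E''\mathcal E^{(2)}f)_i+y^\top\mathcal E''h,$$
where $y$ is row $i$ of $\mathcal E'$ and $h=(\mathcal E-\mathcal E^{(2)})f$.

Since $i$ is a row, the first summand involves only layer 2. It is $O(\Delta^{3/2}\log^3n)$ by Proposition 9. For the second it suffices to let $f$ be a basis vector, so that $y,h$ are $\mathcal G$-measurable. With high probability,
$$\|y\|_1\le C\Delta,\quad \|y\|_2\le C\sqrt\Delta,\quad \|H\|_\infty\le C\sqrt\Delta,\quad \|h\|_\infty\le C\sqrt{\Delta\log n}.$$
By Proposition 10, the conditional mean and standard deviation of $y^\top\mathcal E''h$ are $O(\Delta^2\sqrt{\log n})$. Markov's inequality makes this term $o(\Delta^{5/2})$ for all but $o(m)$ targets.

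Thus $\hat\sigma_1^{-\tau-1}(\mathcal E^{\tau+1}f)_i\ge c/\sqrt\Delta$ for all but $o(m)$ targets. Now use (2) with $T=\tau+1$. We have $\|\xi_{1,T}\|_2^2\le Cm/\Delta^2$, so only $o(m)$ entries of $\xi_{1,T}$ exceed $\Delta^{-3/4}$ in absolute value. When $\tau=2$, the second-order term is negligible by (11). This proves part 2. ∎

### Proof of Corollary 5

Divide all embedded points by $\sqrt\rho$. The rows of $XL=PV_A\Sigma_A^{-1/2}$ then form $K$ bounded centres. These are separated by a positive constant, because the span of $V_A$ approaches the row space of $P$ and the unfolded block matrix has distinct rows.

The optimal $K$-means cost is at most $\sum_i\mathrm{err}_i^2=O(n/\Delta)$. Every community has order $n$ members, so each true centre is within $o(1)$ of a fitted centre. Consequently every node with $\mathrm{err}_i\le c$ is correctly classified. With Corollary 3, this proves the assertion of exact recovery.

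For the upper bound, define $\ell_1$ by $\kappa^{\ell_1}=\sqrt\Delta/\log n$, and apply Theorem 1 with $m=\lceil n\Delta^{-\ell_1}\rceil$. At most $n\Delta^{-\ell_1}$ nodes are misclassified.

For the lower bound, use the coupling of Theorem 2 with $m=m_0$. The gap assumption forces $q=d$ in (6). Choose the sign of $(u_d,v_d)$ so that $v_d>0$ on $W_0$. The Davis–Kahan theorem and Proposition 7(3) give $f_d=\sqrt n(u_d;v_d)+o(1)$ uniformly.

Since $u_d\perp u_1$, the entries of $\sqrt nu_d$ take both signs, and their range has length at least 1. Put $I$ inside a community on which $u_d$ is smallest. This is permitted because $W_0$ was chosen without reference to $I$.

By (9), all but $o(m_0)$ targets move by at least $c\log n$ in the positive $d$th direction. By (5), outside a further $o(m_0)$ exceptions, their other coordinates move by at most
$$CT\sqrt{\log n/\Delta}\;\kappa^{\ell_0}(1+c)^{-\ell_0}=o(1),$$
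since $\ell_0\asymp\log\Delta=\omega(\log\log n)$. These targets are nearer to the centre of a community on which $u_d$ is largest than to their own centre. So $(1-o(1))m_0$ nodes are misclassified.

Finally, $m_0\ge n\Delta^{-\ell_0}/2$, and both $\ell_0$ and $\ell_1$ equal $(1+o(1))\log\Delta/(2\log\kappa)$. ∎

### Proof of Proposition 6

For part 1, take $T=\lfloor\log n\rfloor$ in (2). Then $\|\xi_{q,T}\|_2\le\Delta^{-1/2}$, and the claim follows from Proposition 9 and (1).

For part 2, let $(\sigma,\hat u,\hat v)$ be a retained singular triple of $A^{(r)}$, so that $\sigma\ge c\Delta$. Extend $\hat z=\sqrt n(\hat u;\hat v)$ by zero to the other layers. Then $f=\mathcal P\hat z/\sigma$ is a bounded multiple of an element of $\mathcal B$. On the rows and the layer-$r$ columns, $\hat z=f+\mathcal E^{(r)}\hat z/\sigma$. The argument for part 1, applied to this one layer, shows that $\sqrt n\hat u$ is uniformly within $C\log n/\sqrt\Delta$ of a vector in the range of $X$.

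By Weyl's inequality, at most $d$ triples are retained in each layer. Also $\|\widetilde A-A\|\le\sigma_d(A)/2$, so $\sigma_d(\widetilde A)\ge c\Delta$. Each of the leading $d$ left singular vectors of $\widetilde A$ is therefore a bounded combination of at most $kd$ retained vectors. This gives the stated bound for some $\widetilde L$. The matrix $\widetilde L$ is invertible because $\sigma_d(X_{\widetilde A})\ge c\sqrt\Delta$, whereas $\|X_{\widetilde A}-X\widetilde L\|\le C\log n$. ∎
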